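# HOW FAST CAN DELAYED REWARDS TEACH COOPERATION? REPAIR SIGNALS, DELIBERATE ERRORS, AND A QUADRATIC BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that sees only a final success bit must work out which of its role assignments are wrong. We determine how much better teachers and learners can help in the protocols of Anonymous (2027). These have $d$ binary assignments, a preferred convention shared by all sources, and hidden, action-independent paths of length at most $H$. One set function, the *repair signal*, gives a lower bound for every adaptive learner on every source library. It also yields a target-independent curriculum and a model-free learner that match, to within $\delta$, the joint success of any label-symmetric $N$-episode learner. They use $\mathrm{poly}(d,1/\delta)\,N\min\{N,2^H\}$ episodes. Our main result is that neither term in this minimum can be replaced by a smaller power. The barrier is unconditional for model-free learners. It persists for polynomial-time learners given an explicit list of paths, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The cause is that a team can remove reward noise by playing assignments it knows to be wrong. An index that allows such errors determines the optimal identification cost up to $d^2$ and logarithmic factors.

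## 1 INTRODUCTION

Consider two sources that teach the same $d$ assignments. The first checks all of them in each episode. The second checks assignments $1,\dots,\ell$ for a uniformly random $\ell\in[d]$. The first penalizes every mistake at least as heavily as the second. Yet a team that sees only final rewards needs $\Omega(2^d)$ episodes on the first source and polynomially many on the second, where each repair exposes the next mistake.

Anonymous (2027) selects curricula through a compatibility margin, two linear-programming surrogates, and the signal of uniformly random probes. When every disagreement is harmful, each of these objectives puts all its weight on the first source (Appendix A.2). That paper does warn that its margin is not a measure of learning difficulty. For delayed rewards it proves an upper bound for one estimator and a lower bound on one instance. This leaves open what the best teacher and learner can achieve on a given library.

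We show that the relevant quantity is the loss recovered when a random half of a set of mistakes is repaired. If this is small for some set, no learner can quickly do better than guessing on that set. Otherwise a simple voting rule makes progress. The two bounds differ by at most a square, up to a polynomial in $d$.

The square cannot be removed efficiently. Suppose most successes come from paths that check only assignments the team has already learned. These successes hide the rare ones that would teach it something new. A team that knows the environment can make the uninformative paths fail by playing selected assignments incorrectly. This can reduce its cost to about the square root. However, finding the right errors from rewards is as expensive as doing without them, and finding them from a full description of the environment is NP-hard.

**Results and scope.** All results assume a shared preferred convention, action-independent paths, and a learner that observes only its own convention and the final reward. Theorem 2 is a lower bound on every library. Theorem 5 matches every label-symmetric $N$-episode learner with overhead $\min\{N,2^H\}$, up to a polynomial in $d$ and the inverse accuracy. Theorem 8 and Corollary 9 show that the exponent of this overhead is optimal for model-free learners and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for efficient ones. Theorem 10 characterizes the unrestricted optimum. We also find the exponential rate of the constant-hazard path, which Anonymous (2027) leaves open, and raise that paper's feedback separation from $2^H$ to the optimal $4^H$. Polynomial factors in $d$ are not optimized.

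## 2 Related work

The protocol, the joint success criterion, and the uniform-probe estimator come from Anonymous (2027). Our Theorem 2 extends the equality-query bound in that paper's Theorem 5 to all libraries. The two sources in our opening example are versions of the Needle and LeadingOnes benchmarks (Droste et al., 2006).

The closest analysis of task schedules is by Chen et al. (2026). They study tasks with a fixed support and a chance of accidental success. They define a reward-leap order, related to the leap complexity of Abbe et al. (2023), compute it by peeling, and show that it gives the optimal time of population gradient flow over all schedules. Our repair signal and peeling step are weighted counterparts for binary choices and random, hidden supports. Our lower bounds apply to all learners and count sampled episodes. The quadratic barrier comes from sampling noise, which a population flow does not have. Barzilai et al. (2026) give a related advantage condition for REINFORCE.

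Our learner follows the idea of Doerr & Krejca (2018): keep each bit uniform until the evidence for one value is significant. They analyze particular benchmark functions, whereas we compare with the best learner on every library.

General complexity measures for structured bandits include those of Amin et al. (2011), Foster et al. (2021), and Hanneke & Wang (2024). It is known that suboptimal actions can be informative (Lattimore & Szepesvári, 2017). It is also known that computation can obstruct sample-optimal learning (Brukhim et al., 2025; Blanc et al., 2025). We find the exact exponent of these effects in invariant protocols. Our standard tools are Hellinger subadditivity (Jayram, 2009; Foster et al., 2021), polynomial designs (Nisan & Wigderson, 1994), and edge sampling with Levin's allocation of work across scales (Goldreich, 2017).

## 3 What the teacher and learner may use

A convention is a vector $b\in\{0,1\}^d$, with $d\ge2$. Its error set is $E_b=\{j:b_j\ne\theta_j\}$, where $\theta$ is unknown to both teacher and learner. A *library* is a finite collection of sources. A source draws a path of at most $H$ visits, and each visit fails a wrong assignment with a specified hazard.

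Draw all hazard coins in advance, and let $W$ be the set of nodes at which a wrong assignment would fail. A source $e$ is then a law on *checked sets* $W\subseteq[d]$ with $|W|\le H$. The reward and the loss are

$$R=\mathbf 1\{W\cap E_b=\varnothing\},\qquad F_e(E)=\mathbb P_e(W\cap E\ne\varnothing).$$

Conversely, every such law is realized by paths whose hazards are zero or one. An *explicit path bank* lists the paths with their rational probabilities and hazards. A subscript $\mu$ denotes an average over a mixture of sources.

**Learners.** In each episode, a learner chooses $b$ and observes $R$. It sees neither $W$ nor the path. An *informed* learner knows all source laws and may choose the source adaptively. A *model-free* learner is given only $d$, $H$, and numerical parameters such as a budget. Let $T^*$ be the least number of episodes with which an informed learner outputs $\theta$ with probability at least $2/3$, for uniform $\theta$.

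**Joint success.** Fix a competence mixture $\nu$, a target path law $q$, and thresholds $c,\tau\in[0,1]$. Let $h_q(U)$ be the probability that a target path meets $U$. Two independent runs with error sets $E,E'$ succeed jointly if

$$F_\nu(E)\le1-c,\qquad F_\nu(E')\le1-c,\qquad h_q(E\triangle E')\le1-\tau.\tag{1}$$

A learner is *label-symmetric* if the law of its output error set does not depend on $\theta$. The uniform-probe estimator is an example. Any learner becomes label-symmetric if each run privately flips the two labels at each node at random. The condition excludes agreement through a preinstalled default, which Theorem 5 treats separately.

## 4 Repair signals: a lower bound and a learner for every library

### 4.1 Sets that cannot be learned quickly

**Definition 1 (Repair signal).** For $S\subseteq[d]$ and a uniformly random subset $V\subseteq S$, put

$$G_e(S)=F_e(S)-\mathbb E F_e(V)=\mathbb E_e\big[\mathbf 1\{W\cap S\ne\varnothing\}\,2^{-|W\cap S|}\big].$$

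Write $G(S)=\max_eG_e(S)$ and $\Lambda=\min_{S\ne\varnothing}G(S)$.

**Theorem 2 (Lower bound for all learners).** *Let $\theta$ be uniform, and let $E$ be the output error set of an informed learner using at most $N$ episodes. For every $S\subseteq[d]$, the law of $E\cap S$ is within total variation distance $NG(S)$ of the uniform law on subsets of $S$.*

The proof compares the real run with one in which every check that meets $S$ fails (Appendix A.1). For the single source $W=[d]$, it gives identification probability at most $(N+1)/2^d$, the bound of Anonymous (2027).

### 4.2 Voting and peeling

The *voting learner* has parameters $\lambda,\delta\in(0,1)$. Put

$$\rho=\min\{2^H,1/\lambda\},\qquad B=\lceil6d\rho\ln(4d/\delta)\rceil.$$

All nodes start open. In each episode the learner plays fair bits at open nodes and stored bits at frozen nodes. After a failure, each open node casts a vote for the bit it did not play. A node freezes at a bit when that bit leads by $B$ votes. The learner stops after $\lceil5dB/\lambda\rceil$ episodes or $\lfloor3d\rho B\rfloor$ failures, whichever comes first. It outputs the frozen bits and fresh fair bits at the open nodes.

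**Theorem 3 (Model-free repair).** *Under any stationary curriculum $\mu$, the voting learner uses $O(d^2\rho\lambda^{-1}\log(d/\delta))$ episodes. With probability at least $1-\delta$, every frozen bit is correct and the final open set is contained in a set $U$ with $G_\mu(U)\le\lambda$. If each episode instead uses the source maximizing $G_e$ on the open set, the same holds with $G$ in place of $G_\mu$.*

While the open set has a large repair signal, the vote counts have a large total drift. Each count can absorb only a bounded amount of drift before it freezes. Appendix B.1 gives the proof.

**Corollary 4 (Identification cost).** *Every library satisfies*

$$\frac1{6\Lambda}\le T^*\le O(d^2\log d)\,\frac1\Lambda\min\Big\{\frac1\Lambda,\,2^H\Big\}.$$

*Proof.* Theorem 2 bounds the identification probability by $1/2+N\Lambda$. For the upper bound when $\Lambda>0$, take $\lambda=\Lambda/2$ and $\delta=1/3$ in the second part of Theorem 3. Only the empty set has $G(U)\le\lambda$. □

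The teacher need not adapt. For $j\in S$, define

$$u_{ej}(S)=\mathbb E_e\big[\mathbf 1\{j\in W\}\,2^{-|W\cap S|}\big].$$

Start with $K_1=[d]$. For $i=1,\dots,d$, choose a source $e_i$ and a node $j_i\in K_i$ maximizing $u_{ej}(K_i)$. Call the maximum $w_i$, and put $K_{i+1}=K_i\setminus\{j_i\}$. The *peeling curriculum* $\hat\mu$ samples $e_i$ for a uniform index $i$. For explicit path banks it is computable in polynomial time (Appendix B.2).

**Theorem 5 (One curriculum for all targets).** *Fix a library, $N\ge1$, and $\delta\in(0,1)$. Run the voting learner twice, independently, on $\hat\mu$, with parameters $\delta/(4d^2N)$ and $\delta/4$. Each run uses*

$$O\big(d^6\delta^{-2}\log(d/\delta)\big)\cdot N\min\{N,2^H\}$$

*episodes. For every $\theta$ and every $(q,\nu,\tau,c)$, the joint success probability is at least that of any label-symmetric informed $N$-episode learner, minus $\delta$.*

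*Suppose the teacher may also announce a set of nodes, computed from the source laws, $N$, and $\delta$, on which both runs output zero. Then the comparison holds against all informed $N$-episode learners, on average over uniform $\theta$.*

The competitor may know the target and both thresholds. The thresholds are not relaxed, and no search over ignorable sets is needed. Appendix B.3 gives the proof.

## 5 Can the overhead be reduced?

**The exponential rate.** For a sure path with constant hazard, Anonymous (2027, Proposition 14) computes the probe signal and leaves the complexity of other learners open. The sufficient sample size there grows as $(1-c_0/2)^{-2d}$. The correct exponent is half of that.

**Proposition 6 (Constant hazard).** *On a single sure path through $d$ nodes with hazard $c_0\in(0,1]$,*

$$\tfrac5{12}(1-c_0/2)^{-d}\le T^*\le\big\lceil8c_0^{-2}(1-c_0/2)^{-d}\ln(3d)\big\rceil.$$

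Branching paths can be harder than any sure path. For a single source, put $\Gamma=\min_jF(\{j\})$. This equals the compatibility margin when every disagreement is harmful. With observed failure locations, $d/\Gamma$ episodes suffice in expectation (Anonymous, 2027, Theorem 6).

**Theorem 7 (Largest feedback separation).** *Every single source with $\Gamma>0$ has $T^*=O(d^2\log d)\,4^H/\Gamma$. For each $H\ge5$, there is a source with $d\le2H^2$, $\Gamma\ge1/(3H)$, and $T^*\ge4^H/700$.*

On this source, failure locations reduce the expected cost to at most $6H^3$. Appendices A.2 and C.3 prove these two results.

**The quadratic barrier.** In the next theorem the curriculum is forced, because there is only one source. The lower bounds hold even for the modest goal of self-play return $1/2$ on that source.

**Theorem 8 (Quadratic barrier).** *Fix $\varepsilon\in(0,1/2)$.*

*(a) For arbitrarily large $H$, there is a family of single sources on $d\le2^{\varepsilon H}$ nodes, equal up to a permutation of nodes, each with $T^*\le2^{(1+\varepsilon)H}$. Draw a member and $\theta$ uniformly. A learner that is not told the member and uses at most $2^{(2-\varepsilon)H}$ episodes reaches return $1/2$ with probability at most $1/3$.*

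*(b) Given one source as an explicit path bank of size $2^{\Theta(H)}$, with $d\le2^{\varepsilon H}$, it is NP-hard to distinguish these cases:*

- *$T^*\le2^{(1+\varepsilon)H}$;*
- *every informed learner using at most $2^{(2-\varepsilon)H}$ episodes reaches return $1/2$ with probability at most $1/3$, for uniform $\theta$.*

Both constructions have easy *gate* nodes and hard *payload* nodes. Most episodes check a random set of gates, the *mask*, and reveal almost nothing about the payload. Rare episodes check another set of gates, the *key*, together with one payload node. To learn quickly, a team must set the gates so that keys often pass and masks almost always fail. In (a), the key is hidden among the possible masks. In (b), the masks are the edges of a graph, so a good gate setting is a large independent set. Appendix C gives the proof.

**Corollary 9 (Optimal overhead).** *Fix $\varepsilon\in(0,1)$ and $C_0\ge0$, and put $\Phi(N)=d^{C_0}N\max\{N,2^H\}^{1-\varepsilon}$. Consider the guarantee: on every single source, given $N\ge T^*$, reach return $1/2$ with probability at least $1/2$ within $\Phi(N)$ episodes, for uniform $\theta$.*

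1. *No model-free learner has this guarantee.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner that reads an explicit path bank and runs in time polynomial in its size and $\Phi(N)$ has it.*
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes from every explicit path bank a number $\widetilde T$ with $\widetilde T\le T^*\le\Phi(\widetilde T)$.*

All three become possible if $\Phi(N)$ is replaced by $d^{O(1)}N\min\{N,2^H\}$. For the first two, use Theorem 3 with $\lambda=1/(12N)$, which is less than $\Lambda$ by Corollary 4. For the third, take $\widetilde T=1/(6d\min_iw_i)$ and use Lemma 12.

**What deliberate errors add.** For $x,y\in[0,1]$, write

$$\mathcal H(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2.$$

Let $V,V'$ be independent uniform subsets of $S$, and define

$$I=\min_{S\ne\varnothing}\ \max_{e}\ \max_{Z\subseteq[d]\setminus S}\ \mathbb E\,\mathcal H\big(F_e(Z\cup V),F_e(Z\cup V')\big).$$

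Here $S$ is the unresolved set, and $Z$ is a set of deliberate errors among the resolved nodes. Let $I_0$ be the same quantity with $Z=\varnothing$.

**Theorem 10 (The unrestricted optimum).** *If $I=0$, then $T^*=\infty$. Otherwise,*

$$\frac1{144I}\le T^*\le O\big(d^2I^{-1}\log^4(4d/I)\big).$$

*For a single source, a model-free learner given any $\iota\in(0,I_0]$ identifies $\theta$ with probability at least $2/3$ in $O(d^2\iota^{-1}\log^4(4d/\iota))$ episodes.*

For identification on a single source, knowing the model therefore saves at most a factor $I/I_0$, up to $d^2$ and logarithms. Appendix D gives the proof.

## 6 Conclusion

Under delayed rewards in invariant protocols, the repair signal determines the identification cost up to a square and a polynomial in $d$. Unless $\mathrm P=\mathrm{NP}$, no statistic computable in polynomial time from a path bank achieves a smaller exponent. A stationary curriculum and a voting rule attain the best exponent available without a model. Our hardness proofs use explicit banks and hidden paths, and do not settle the computational problem for a single node-level Markov source. Conflicting preferences and action-dependent paths are outside the analysis, since they can destroy monotonicity.

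## A THE LOWER BOUND AND TWO EXAMPLES

### A.1 Coupling with a run that fails on $S$

*Proof of Theorem 2.* Draw in advance the learner's randomness and an independent checked set for every episode and source. Define a reference run in which the reward is

$$\mathbf 1\{W\cap(E_b\cup S)=\varnothing\}.$$

This run, together with all the checked sets, is independent of the restriction $\theta_S$. Conditional on them, the errors on $S$ of any one query, or of the output, form a uniform subset of $S$.

At a query $(e,b)$ of the reference run, the real reward can differ only if $W\cap S$ is nonempty and $b$ is correct on all of it. Averaging first over $\theta_S$ and then over the fresh set $W$ bounds the probability of this event by $\mathbb E\,G_e(S)\le G(S)$. If it never occurs, the real and reference runs have the same output. A union bound over the $N$ episodes completes the proof. □

### A.2 Majority among successes

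Suppose $N$ conventions are played independently from one distribution. Let $p_+$ be the probability that an episode succeeds with bit $j$ correct. Let $p_-<p_+$ be the probability that it succeeds with bit $j$ wrong.

**Lemma 11.** *The majority value of bit $j$ among the successes is wrong or tied with probability at most*

$$\exp\Big(-\frac{N(p_+-p_-)^2}{2(p_++p_-)}\Big).$$

*Proof.* Score these two outcomes $+1$ and $-1$, and score failures $0$. The exponential Markov inequality bounds the probability of a nonpositive sum by

$$\inf_{0<x\le1}(1-p_+-p_-+p_+x+p_-/x)^N=\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^N.$$

Now use $(\sqrt{p_+}+\sqrt{p_-})^2\le2(p_++p_-)$. □

*Proof of Proposition 6.* Each node belongs to $W$ independently with probability $c_0$, so $G([d])\le(1-c_0/2)^d$. By Theorem 2, identification requires $2/3\le1/4+N(1-c_0/2)^d$.

Uniform probes have $p_+=\frac12(1-c_0/2)^{d-1}$ and $p_-=(1-c_0)p_+$. Lemma 11 bounds the error at each node by $\exp(-Nc_0^2(1-c_0/2)^d/8)$. Take a union bound over the nodes. □

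**The opening example.** Give weight $p$ to the first source. The smallest singleton loss is at node $d$ and equals $p+(1-p)/d$. When every disagreement is harmful, this is the value of both the margin and the path objective. The joint linear program has half this value. The smallest probe signal is $2^{1-d}(p+(1-p)/d)$, and no node may be ignored. All four objectives are uniquely maximized at $p=1$.

For the second source, the outcome $\ell=\min S$ shows that $G_e(S)\ge1/(2d)$ for every nonempty $S$. Theorem 3 therefore identifies $\theta$ in $O(d^4\log d)$ episodes.

## B VOTING, PEELING, AND JOINT SUCCESS

### B.1 The voting learner

*Proof of Theorem 3.* The episode bound follows from the stopping rule. Put $n_0=\lfloor3d\rho B\rfloor$. The parameters satisfy

$$n_0>2d\rho B,\qquad B^2/(2n_0)\ge\ln(4d/\delta),\qquad dB\ge2\ln(2/\delta).$$

Let $X_j$ be the vote lead of the correct bit at node $j$, held constant after freezing. Let $S_t$ be the open set before episode $t$. Conditional on the past, let $p_t$ be the failure probability and $v_{tj}$ the mean increment of $X_j$.

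For an open node, $v_{tj}$ is half the difference between the failure probabilities with $j$ wrong and with $j$ correct. Monotonicity gives $v_{tj}\ge0$, whatever the frozen bits are. For a frozen node, $v_{tj}=0$.

*The votes stay near their drift.* With $0/0=0$, define the running sums

$$A_j=\sum_t(1-R_t)\,v_{tj}/p_t,\qquad M_j=X_j-A_j.$$

A success leaves $M_j$ unchanged. Conditional on the past and on a failure, its increment is centered and lies in an interval of length two. By Hoeffding's lemma,

$$\exp\Big(xM_j-\frac{x^2}2\sum_t(1-R_t)\Big)$$

is a supermartingale for every real $x$. There are at most $n_0$ failures. The maximal inequality with $x=\pm B/n_0$ shows that $|M_j|$ ever reaches $B$ with probability at most $2e^{-B^2/(2n_0)}\le\delta/(2d)$.

Thus, with probability at least $1-\delta/2$, we have $|M_j|<B$ for all nodes and times. On this event $X_j\ge M_j>-B$, so no node freezes incorrectly. Since $X_j\le B$, we also have $A_j<2B$.

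*The total drift is bounded.* Put

$$Y_t=(1-R_t)\min\Big\{1,\sum_jv_{tj}/p_t\Big\}\in[0,1].$$

Its conditional mean is $y_t=\min\{p_t,\sum_jv_{tj}\}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_t(y_t/2-Y_t))$ is a supermartingale. Hence $\sum_ty_t\le2\sum_tY_t+2\ln(2/\delta)$ with probability at least $1-\delta/2$. On both events,

$$\sum_tY_t\le\sum_jA_j<2dB,\qquad\sum_ty_t<5dB.\tag{2}$$

*Some open set has a small signal.* Work on these events, and suppose that $g_t=G_\mu(S_t)>\lambda$ in every episode played. All frozen bits are correct, so

$$v_{tj}=u_{\mu j}(S_t)\quad(j\in S_t),\qquad p_t=\mathbb E_\mu\big[1-2^{-|W\cap S_t|}\big].$$

Comparing integrands gives $\sum_jv_{tj}\ge g_t$ and

$$g_t\le p_t\le\min\{1,2^Hg_t\}\le\rho g_t.$$

Therefore $y_t>\lambda$ and $Y_t\ge(1-R_t)/\rho$. By (2), there are fewer than $5dB/\lambda$ episodes and fewer than $2d\rho B<n_0$ failures. This contradicts the stopping rule.

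Some $S_t$ therefore has $G_\mu(S_t)\le\lambda$, and it contains the final open set. For adaptive source choice, apply the same argument with the selected source $e_t$ in place of $\mu$, so that $g_t=G_{e_t}(S_t)=G(S_t)$. □

### B.2 The peeling curriculum

**Lemma 12.** *Every $i\le d$ satisfies $G(K_i)\le dw_i$. Every nonempty $U$ is contained in some $K_i$ with $w_i\le\min\{G(U),\,dG_{\hat\mu}(U)\}$. In particular, $\min_iw_i\le\Lambda\le d\min_iw_i$.*

*Proof.* For each source, $G_e(K_i)\le\sum_{j\in K_i}u_{ej}(K_i)\le dw_i$. Given $U$, take the first $i$ with $j_i\in U$. Then $U\subseteq K_i$, and

$$G_{e_i}(U)\ge u_{e_ij_i}(U)\ge u_{e_ij_i}(K_i)=w_i.$$

The source $e_i$ has weight at least $1/d$ in $\hat\mu$. □

To compute the curriculum, let $r_k(\omega)$ be the probability that a wrong assignment at $k$ survives all its visits on the path $\omega$. Independence of the hazard coins gives

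$$u_{ej}(S)=\mathbb E_{\omega\sim e}\Big[\frac{1-r_j(\omega)}2\prod_{k\in S\setminus\{j\}}\frac{1+r_k(\omega)}2\Big].$$

For an explicit bank this is a sum over the listed paths.

### B.3 Comparing pairs of runs

Let $\Psi(S,S')$ be the probability of (1) when $E\subseteq S$ and $E'\subseteq S'$ are independent and uniform. Correcting a bit in only one run can create a disagreement, so the following fact needs an argument.

**Lemma 13.** *If $S,S'\subseteq K$, then $\Psi(S,S')\ge\Psi(K,K)$.*

*Proof.* Make the nodes of $K$ random in both runs, one node at a time. Fix the current node and condition on all the others. If $x,y$ are its two error indicators, the indicator of (1) has the form $\alpha_x\beta_y\gamma_{x\oplus y}$. Here $\alpha_0\ge\alpha_1\ge0$, and likewise for $\beta$ and $\gamma$.

If the node was correct in both runs, its value $\alpha_0\beta_0\gamma_0$ was the largest of the four. If it was random only in the first run, randomizing $y$ cannot help, because

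$$\beta_0(\alpha_0\gamma_0+\alpha_1\gamma_1)\ge\beta_1(\alpha_0\gamma_1+\alpha_1\gamma_0).$$

This follows from $(\alpha_0-\alpha_1)(\gamma_0-\gamma_1)\ge0$. The remaining nontrivial case is symmetric. □

*Proof of Theorem 5.* Put $\lambda=\delta/(4d^2N)$. The episode bound follows from Theorem 3. Let $K$ be the largest of the nested sets $K_1,\dots,K_{d+1}$ with $G(K)\le\delta/(4N)$. It exists because $K_{d+1}=\varnothing$.

By Lemma 12, every $U$ with $G_{\hat\mu}(U)\le\lambda$ is contained in $K$. With probability at least $1-\delta/2$, both voting runs therefore freeze only correct bits and leave open only nodes of $K$. Their final coins are fresh. By Lemma 13, their joint success probability is at least $\Psi(K,K)-\delta/2$.

For a label-symmetric competitor, the conclusion of Theorem 2 holds at every fixed $\theta$. If its error sets satisfy (1), then so do their intersections with $K$. Its two runs are independent, so its joint success probability is at most

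$$\Psi(K,K)+2NG(K)\le\Psi(K,K)+\delta/2.$$

For the last assertion, let $\Psi_1$ be the probability that a uniform subset $V\subseteq K$ has $F_\nu(V)\le1-c$. The first run of any competitor is competent with probability at most $\Psi_1+\delta/4$. Now announce $K$. With probability at least $1-\delta/2$, both voting runs have the same error set $\{j\in K:\theta_j=1\}$. This set is uniform, so their joint success probability is at least $\Psi_1-\delta/2$. □

## C MASKED PROTOCOLS

### C.1 An adaptive testing inequality

The following is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021). We include a direct proof.

**Lemma 14.** *Suppose two environments answer a query $z$ with Bernoulli rewards of means $f^0(z)$ and $f(z)$. The two laws of a learner's $N$-episode transcript, including its output, have total variation distance at most*

$$2\Big(\mathbb E_0\sum_{t=1}^N\mathcal H\big(f^0(z_t),f(z_t)\big)\Big)^{1/2},$$

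*where $\mathbb E_0$ refers to the first environment.*

*Proof.* Write $\mathcal H_t$ for the summand. Along transcripts of the first environment, let $L_t=L_{t-1}\zeta_t$ be the square root of the likelihood ratio, with $L_0=1$. Conditional on the past and the query,

$$\mathbb E_0(1-\zeta_t)=\mathcal H_t/2,\qquad\mathbb E_0(1-\zeta_t)^2\le\mathcal H_t.$$

Put $\varphi(x)=(1-x)_+^2$. For $0\le x\le1$, expanding $(1-x+x(1-\zeta_t))^2$ gives

$$\mathbb E_0\varphi(x\zeta_t)\le(1-x)^2+x(1-x)\mathcal H_t+x^2\mathcal H_t\le\varphi(x)+\mathcal H_t.$$

For $x>1$, the same final bound follows from $\varphi(x\zeta_t)\le(1-\zeta_t)^2$. Hence $\mathbb E_0\varphi(L_N)\le\mathbb E_0\sum_t\mathcal H_t$. The total variation distance is $\mathbb E_0(1-L_N^2)_+\le2\mathbb E_0(1-L_N)_+$. Apply Cauchy–Schwarz. □

### C.2 The common construction

**Payload.** Fix $k\ge2$ and a prime $P\in[k,2k]$. Put $r=\lceil k/\log_2P\rceil$, so that $r\le k$ and $2^k\le P^r<P2^k$. The payload is $Q=\{0,\dots,k-1\}\times\mathbb F_P$, of size $m\le2k^2$. Let $D\subseteq Q$ be the graph of a uniformly random polynomial of degree less than $r$. It has $k$ elements.

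Put $\pi(Y)=\mathbb P(D\subseteq Y)$. For a uniform subset $Y\subseteq Q$,

$$\mathbb E\pi(Y)=2^{-k},\qquad\mathbb E\pi(Y)^2=4^{-k}\,\mathbb E\,2^{|D\cap D'|}\le4\cdot4^{-k},\tag{3}$$

where $D'$ is an independent copy. To see the inequality, note that $2^{|D\cap D'|}$ counts the sets of arguments on which the two polynomials agree. Equal polynomials contribute $2^kP^{-r}\le1$. Distinct polynomials agree only on sets of size $i<r$, each with probability at most $P^{-i}$. They contribute at most $(1+1/P)^k<3$.

**Gates.** Add $n$ gate nodes, so that $d=n+m$. Choose laws for two gate sets, a mask $A$ and a key $C$, and a weight $a\in[0,1/12]$. Let $J$ be a uniform payload node. With all draws independent, the source checks

$$W=\begin{cases}A&\text{with probability }1/3,\\ A\cup D&\text{with probability }2/3-a,\\ C\cup\{J\}&\text{with probability }a.\end{cases}$$

For a gate set $X$, put

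$$\phi(X)=\mathbb P(A\subseteq X),\qquad\psi(X)=\mathbb P(C\subseteq X),\qquad\chi(X)=\frac{(a\psi(X))^2}{\phi(X)+a\psi(X)},$$

with $0/0=0$. A convention with correct gates $X$ and correct payload nodes $Y$ has return

$$f(X,Y)=\tfrac13\phi(X)+(\tfrac23-a)\phi(X)\pi(Y)+a\psi(X)|Y|/m.\tag{4}$$

**Lemma 15 (Learning through a good gate setting).** *Suppose $\mathbb E[\mathbf 1\{j\in A\}2^{-|A|}]\ge\sigma>0$ for every gate $j$. For every $X$ with $\chi(X)>0$,*

$$T^*=O\big((\sigma^{-2}+m^2/\chi(X))\log d\big).$$

*Proof.* First play uniform conventions. Each gate $j$ has $p_+-p_-=u_j([d])\ge\sigma/3$. By Lemma 11, $O(\sigma^{-2}\log d)$ episodes identify each gate with error at most $1/(3d)$.

Next play the gates in $X$ correctly and all other gates incorrectly, with uniform payload bits. By (4), each payload node has

$$p_+-p_-\ge a\psi(X)/(2m),\qquad p_++p_-\le\phi(X)+a\psi(X).$$

Its error after $N$ further episodes is at most $\exp(-N\chi(X)/(8m^2))$. Choose $N$ to make this at most $1/(3d)$, and take a union bound. □

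**Lemma 16 (Masking).** *Let the law of the key depend on a random parameter $\xi$, hidden from the learner and independent of the uniform vector $\theta$. Suppose $\mathbb E_\xi\chi(X)\le\bar\chi$ for every $X$. Then any $N$-episode learner outputs a convention of return at least $1/2$ with probability at most*

$$8\cdot2^{-k}+11\sqrt{N(4^{-k}+\bar\chi)}.$$

A constant $\xi$ covers informed learners.

*Proof.* Use the reference return $f^0=\phi(X)/3$. By (4), $g=f-f^0=g_1+g_2$, where $0\le g_1\le\frac23\phi\pi$ and $0\le g_2\le a\psi$. Since $f^0\le1/3$ and $f\le1$,

$$\mathcal H(f^0,f)\le\frac{g^2}f+\frac{g^2}{1-f^0}\le\frac{5g^2}{2f}\le5\Big(\frac{g_1^2}{f^0}+\frac{g_2^2}{f^0+g_2}\Big)\le\frac{20}3\pi(Y)^2+15\chi(X).$$

The last step uses that $x^2/(f^0+x)$ increases with $x$.

The reference run depends only on the learner's randomness, the reference rewards, and the gate bits of $\theta$. Conditional on these, each query has a fixed set $X$ and a uniform set $Y$, and $\xi$ has its prior law. By (3), the expected Hellinger term per episode is at most $27(4^{-k}+\bar\chi)$.

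Apply Lemma 14 for each $(\theta,\xi)$ and then use Jensen's inequality. The average total variation distance between the real and reference runs is at most $11\sqrt{N(4^{-k}+\bar\chi)}$.

By (4), return $1/2$ requires $\pi(Y)\ge1/8$. The output of the reference run has uniform $Y$. By (3) and Markov's inequality, it meets this condition with probability at most $8\cdot2^{-k}$. □

### C.3 Three choices of masks and keys

*Proof of Theorem 7.* Every nonempty $S$ has $G(S)\ge2^{-H}F(S)\ge2^{-H}\Gamma$. Corollary 4 gives the upper bound.

For the example, take no gates, $a=0$, and $k=H$. Each payload node lies in $D$ with probability $1/P$, so $\Gamma=2/(3P)\ge1/(3H)$. Apply Lemma 16 with $\bar\chi=0$. For $H\ge5$, identification requires $2/3\le1/4+11\sqrt N\,2^{-H}$, which implies $N\ge4^H/700$. □

For Theorem 8, fix $s=\lceil4/\varepsilon\rceil$ and let $n$ grow. Implied constants may depend on $\varepsilon$. Both constructions have

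$$2^H=\Theta(n^s),\qquad m=O(\log^2n),$$

so $d\le2n\le2^{\varepsilon H}$ for large $n$.

*Proof of Theorem 8(a).* Put $\ell=\binom ns$, $a=1/\ell$, $k=\lceil\log_2\ell\rceil$, and $H=k+s$. The mask is a fresh uniform $s$-subset of the gates. The key is a fixed $s$-subset $\xi$, which indexes the family. The members differ only by a permutation of the gates.

An informed learner takes $X=\xi$. Then $\phi(X)=1/\ell$ and $\psi(X)=1$, so $\chi(X)=1/(2\ell)$. Lemma 15 with $\sigma=s2^{-s}/n$ gives

$$T^*=O(n^s\log^5n)\le2^{(1+\varepsilon)H}$$

for large $n$.

A uniform $\xi$ lies inside a given $X$ with probability $\phi(X)$. Therefore

$$\mathbb E_\xi\chi(X)=\frac{\phi(X)\,a^2}{\phi(X)+a}\le\ell^{-2}.$$

Also $4^{-k}\le\ell^{-2}$. For $N\le2^{(2-\varepsilon)H}=O(\ell^{2-\varepsilon})$, Lemma 16 bounds the success probability by $O(\ell^{-\varepsilon/2})$. This tends to zero. □

*Proof of Theorem 8(b).* We use the following theorem of Håstad (1999) and Zuckerman (2007). For each $\eta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\eta}$ from those with none larger than $n^\eta$. We may assume there are no isolated vertices: start with a smaller $\eta$ and add a vertex adjacent to all others. Take $\eta=\varepsilon/2$, so that $\eta s\ge2$.

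The gates are the vertices. The mask is a uniform edge. The key is the set formed by $s$ independent uniform vertices, so $\psi(X)=(|X|/n)^s$. Put $a=n^{-s}$, $k=\lceil s\log_2n\rceil$, and $H=k+2$. The bank lists between $2^k$ and $n^2+n^2P2^k+n^sm$ paths, and can be built in polynomial time.

Suppose $X$ is independent and $|X|\ge n^{1-\eta}$. Then $\phi(X)=0$, and $\chi(X)=a\psi(X)\ge n^{-(1+\eta)s}$. Lemma 15 with $\sigma=1/(4n^2)$ gives

$$T^*=O(n^{(1+\eta)s}\log^5n)\le2^{(1+\varepsilon)H}$$

for large $n$.

Suppose instead that all independent sets have size at most $n^\eta$. If $X$ is independent, then $\chi(X)=a\psi(X)\le n^{-(2-\eta)s}$. Otherwise $\phi(X)\ge n^{-2}$, and

$$\chi(X)\le a^2n^2\le n^{-(2-\eta)s}.$$

Apply Lemma 16 with $\bar\chi=n^{-(2-\eta)s}\ge4^{-k}$. For $N\le2^{(2-\varepsilon)H}$, the success probability is $O(n^{-\varepsilon s/4})$. This also tends to zero. □

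*Proof of Corollary 9.* Apply Theorem 8 with $\varepsilon'=\varepsilon/(C_0+4)$, and put $N=\lceil2^{(1+\varepsilon')H}\rceil$. For large $H$,

$$\Phi(N)\le4\cdot2^{(2-\varepsilon+(C_0+2)\varepsilon')H}\le2^{(2-\varepsilon')H}.$$

Part (a) now gives the first claim.

For the second, take an instance from part (b) and draw $\theta$ uniformly. Simulate the learner with input $N$, stopping it if it exceeds its episode or time bound. Then compute the return of its output. This takes polynomial time, since $2^H$ is polynomial in the graph size. Return $1/2$ is reached with probability at least $1/2$ in one case and at most $1/3$ in the other. Repetition distinguishes the cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the third, the first case of (b) has $\widetilde T\le N$. In the second case, $\widetilde T\le N$ would imply $T^*\le\Phi(N)\le2^{(2-\varepsilon')H}$, which is false. Comparing $\widetilde T$ with $N$ therefore decides the instance. □

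## D THE INDEX WITH DELIBERATE ERRORS

*Proof of Theorem 10, lower bound.* Fix a set $S$ attaining the minimum in $I$. For each $(e,Z)$, averaging gives a set $V_{e,Z}\subseteq S$ with

$$\mathbb E_V\,\mathcal H\big(F_e(Z\cup V_{e,Z}),F_e(Z\cup V)\big)\le I.$$

Let a reference environment fail the query $(e,b)$ with probability $F_e(Z\cup V_{e,Z})$, where $Z=E_b\setminus S$. The reference run is independent of $\theta_S$. It identifies $\theta$ with probability at most $1/2$, and its expected Hellinger term per episode is at most $I$.

Lemma 14 and Jensen's inequality bound the real identification probability by $1/2+2\sqrt{NI}$. Reaching $2/3$ requires $NI\ge1/144$. □

*Proof of Theorem 10, upper bounds.* We resolve one node in each of $d$ stages. Take $\iota=I$. Let $S$ be the unresolved set, and choose a maximizing pair $(e,Z)$. Play incorrectly on $Z$ and correctly on the other resolved nodes.

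*Random edges carry the signal.* An *edge* is a pair of conventions obtained by drawing uniform bits on $S$ and flipping a uniform node of $S$. Its *weight* is $\mathcal H$ applied to their two failure probabilities.

The Poincaré inequality on the cube (O'Donnell, 2014) states that

$$\operatorname{Var}g\le\tfrac14\sum_{j\in S}\mathbb E\big(g(V)-g(V\triangle\{j\})\big)^2.$$

Apply it to $g=\sqrt{F_e(Z\cup\cdot)}$ and to $g=\sqrt{1-F_e(Z\cup\cdot)}$. Since $\mathbb E(g(V)-g(V'))^2=2\operatorname{Var}g$, the mean edge weight is at least $2\gamma_0$, where $\gamma_0=\iota/d\le1$.

Consider the scales $\gamma=2^i\gamma_0\le2$, for $i\ge0$. Their number $M$ is at most $\log_2(4/\gamma_0)$. Weights below $\gamma_0$ contribute at most $\gamma_0$ to the mean. Some scale therefore satisfies

$$\mathbb P(\text{weight}\ge\gamma)\ge\frac{\gamma_0}{2M\gamma}.$$

At each scale, sample $\lceil2M(\gamma/\gamma_0)\ln(6d)\rceil$ edges. Except with probability $1/(6d)$, some sampled edge has weight at least its scale.

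*Testing an edge.* At scale $\gamma$, play each endpoint $\lceil36L/\gamma\rceil$ times, where $L$ is chosen below. Bernoulli relative entropy is at least $\mathcal H$. By Chernoff's bound, each empirical failure rate is within $\sqrt\gamma/6$ of its mean in the metric $\sqrt{\mathcal H}$, except with probability $2e^{-L}$. The total number of estimates over all stages is polynomial in $4d/\iota$. Some $L=O(\log(4d/\iota))$ therefore makes them all accurate with probability at least $5/6$.

Accept an edge if its two empirical rates are more than $\sqrt\gamma/3$ apart in this metric. When the estimates are accurate, every edge of weight at least $\gamma$ is accepted. For an accepted edge, the two confidence balls are disjoint intervals, so the true failure probabilities are strictly ordered in the same way as the empirical ones. By monotonicity, the endpoint with fewer failures has the correct value at the flipped node. Resolve that node.

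Each stage uses $O(M^2L\gamma_0^{-1}\log d)$ episodes, and all $d$ stages succeed with probability at least $2/3$. This proves the bound on $T^*$. With one source and $Z=\varnothing$ throughout, the procedure uses only $d$ and $\iota$, and the same proof applies whenever $0<\iota\le I_0$. □
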